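# Homotopy method with relaxed equality constraints and the index of Nash equilibria in games on simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Jiang and Li modified a homotopy method for generalized Nash equilibrium problems by relaxing the equality constraints $h(x)=0$ to $h(x)=\mu\beta$, in order to admit more initial points. We show that the relaxation also changes which equilibria can be computed. We consider games with smooth player-convex payoffs on a product of simplices, written with lower and upper bounds on the variables. A regular equilibrium is the end of a regular path of the relaxed homotopy, for some strategically equivalent payoffs and some initial point, if and only if its index is $+1$. The path can be taken without turning points. For a finite game it suffices to rescale the payoff tables and add terms that do not depend on the player's own strategy. The unrelaxed method has no such property: in a finite game with $(3^p+1)/2$ equilibria of index $+1$, it reaches at most $2^p$ of them.

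*Mathematics Subject Classification.* Primary: 91A10, 65H20; Secondary: 90C33.

*Key words and phrases.* Nash equilibrium, homotopy method, equality constraints, index, strategic equivalence.

## 1. Introduction

Homotopy methods are a standard tool for computing Nash equilibria; see the survey [7]. A game usually has several equilibria and a path delivers only one, so it is important to know which equilibria a given method can deliver.

There is a classical restriction. Shapley [9] showed that the Lemke–Howson paths from the artificial equilibrium end at equilibria of index $+1$, in the present sign convention. The converse fails for the classical methods. The paper [9] already contains equilibria that are inaccessible to the Lemke–Howson algorithm. The van den Elzen–Talman algorithm, which implements the linear tracing procedure, may start anywhere in the strategy space. Nevertheless, Balthasar [2] found coordination games in which it generically misses a completely mixed equilibrium of index $+1$.

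Positive results are known when the game may be enlarged. A regular equilibrium has index $+1$ exactly when it can be made unique by adding strategies. This is due to von Schemde and von Stengel [8] for bimatrix games and to Govindan, Laraki and Pahl [5] in general; see also [6]. These constructions change the game and its set of equilibria.

For generalized Nash equilibrium problems with equality and inequality constraints, Xu, Dai and Yu [12] proposed a homotopy whose path satisfies the equalities $h(x)=0$. Fan, Jiang and Li [3] replaced them by $h(x)=\mu\beta$, where $\mu$ is the homotopy parameter and $\beta$ is the multiplier. Their purpose was to free the initial point from the equalities, and the two methods return the same point in all their experiments. However, the relaxed path leaves the feasible set, where payoff formulas that describe the same game no longer agree. We therefore ask: *which equilibria of a fixed game can the relaxed homotopy compute, as the initial point and the way of writing the payoffs vary?*

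We answer this question for regular equilibria when every player has one equality $\sum_k x^i_k=1$, as in the test problems of [3], and the bounds $0\le x^i_k\le2$. This class includes the mixed extensions of all finite games. The index turns out to be the only obstruction (Theorem 2.8). No strategy is added and no best reply is changed. The payoffs that we construct depend on the target equilibrium. For a finite game whose equilibria are all regular, a random choice gives every equilibrium of index $+1$ a positive probability (Theorem 2.9).

The proof treats the violation of each equality as a control input. The idea of moving eigenvalues by feedback comes from control theory [11], and it has been applied to learning in games by Toonsi and Shamma [10]. We combine it with the diagonal scaling argument of Fisher and Fuller [4]. Here the feedback cannot depend on a player's own variables and controllability is not assumed, so a separate matrix result is needed (Lemma 2.4).

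Section 2 states the two homotopies and proves the main results. Section 3 compares the methods on two exact examples. Section 4 concludes.

## 2. Games on simplices and the homotopy method

Consider $N$ players with variables $x=(x^1,\dots,x^N)\in R^n$, $x^i\in R^{n_i}$. Player $i$ solves

$$\min_{x^i}\ u_i(x^{-i},x^i)\quad\text{s.t.}\quad h^i(x^i)=\mathbf 1^Tx^i-1=0,\quad 0\le x^i_k\le 2. \tag{1}$$

The upper bounds do not change the feasible set. They make the region defined by the inequalities compact, so that the growth assumption of [3] holds. They are also used in our construction.

**Assumption 1.** Each $u_i$ belongs to $C^3(R^n)$ and is convex in $x^i$.

We speak of a *finite game* when each $u_i$ is the multilinear extension of a payoff table.

Let $F=(\nabla_{x^i}u_i)_{i=1}^N$, $h=(h^i)_{i=1}^N$ and $g(x)=(-x,\,x-2\cdot\mathbf 1)$. The vector $\mathbf 1_i$ is the indicator of the coordinates of player $i$, restricted to the index set in use, and $E=(\mathbf 1_1,\dots,\mathbf 1_N)$. Vectors are extended by zeros when necessary. For a matrix $X$, we write $X_{ST}$ for a submatrix and $X_S=X_{SS}$. An empty determinant equals $1$.

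Let $w=(x,\lambda,\beta)$, $\lambda=(\lambda^-,\lambda^+)$ and $\nu=1-\mu$. For $x^{(0)}\in(0,2)^n$ and $\lambda^{(0)}>0$, the *relaxed homotopy* of [3] is

$$H(w,\mu)=\begin{pmatrix}\nu\big(F(x)-\lambda^-+\lambda^++E\beta\big)+\mu(x-x^{(0)})\\ \lambda\circ g(x)-\mu\,\lambda^{(0)}\circ g(x^{(0)})\\ h(x)-\mu\beta\end{pmatrix}=0, \tag{2}$$

where $\circ$ is the componentwise product. At $\mu=1$ its only solution is $w^{(0)}=(x^{(0)},\lambda^{(0)},h(x^{(0)}))$. At $\mu=0$ it gives the KKT equations of (1).

The *unrelaxed homotopy* of [12] requires $h(x^{(0)})=0$ and keeps $h(x)=0$. We eliminate $\beta$ from it by restricting $x$ to $\{h=0\}$ and projecting the first row orthogonally onto $\ker E^T$.

Let $x^*$ be an equilibrium with support $\Sigma=\{k:x^*_k>0\}$. Let the columns of $P$ be a basis of $\{\delta\in R^\Sigma:E^T\delta=0\}$. The equilibrium is *regular* if the multiplier of $x_k\ge0$ is positive for every $k\notin\Sigma$ and $P^TDF(x^*)P$ is nonsingular. Its *index* is the sign of $\det P^TDF(x^*)P$.

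Payoffs $\tilde u_i$ satisfying Assumption 1 are *equivalent* to the $u_i$ if

$$\tilde u_i(x)=\kappa_iu_i(x)+\varphi_i(x^{-i})\quad\text{whenever }h(x)=0, \tag{3}$$

with constants $\kappa_i>0$. On $\{h=0\}$ this multiplies the gradient of player $i$ by $\kappa_i$ and adds a multiple of $\mathbf 1_i$. Hence equilibria, regularity and index are preserved.

A homotopy *computes* $x^*$ if its zero set contains a curve from $(w^{(0)},1)$ to a point $(w^*,0)$ with $x$-component $x^*$, such that $0<\mu\le1$ before the end and $DH$ has full row rank along the curve. It does so *without turning points* if $H_w=\partial H/\partial w$ is nonsingular along the curve.

The first two lemmas are instances of standard arguments; see [1, 3, 9].

**Lemma 2.1.** *If either homotopy computes a regular equilibrium, then its index is $+1$.*

*Proof.* At $\mu=1$ the matrix $H_w$ is block triangular with diagonal blocks $I$, $\operatorname{diag}g(x^{(0)})$ and $-I_N$. Its determinant has sign $(-1)^{2n+N}$.

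Suppose that $a$ inequalities are active at $x^*$, and let $W$ consist of their gradients and the columns of $E$. At $\mu=0$ the inactive inequalities contribute the sign $(-1)^{2n-a}$. Up to positive row factors, the remaining matrix is $\begin{pmatrix}DF&W\\W^T&0\end{pmatrix}$. Its determinant has sign $(-1)^{a+N}$ times the index.

The zeros at which $DH$ has full rank form a one-dimensional manifold, so we may replace the curve by a smooth arc contained in it. The determinant of $DH$ bordered by the unit tangent never vanishes. At both ends it equals $\det H_w/\dot\mu$, with $\dot\mu<0$. Thus $\det H_w$ has the same sign at both ends, and the index is $+1$.

For the unrelaxed homotopy, use the same argument in affine coordinates on $\{h=0\}$. ∎

**Lemma 2.2.** *If Assumption 1 holds and all equilibria are regular, then (2) computes an equilibrium for almost every $(x^{(0)},\lambda^{(0)})$.*

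*Proof.* For $\mu>0$, the derivative of $H$ with respect to $(x^{(0)},\lambda^{(0)},\beta)$ is nonsingular. By the parameterized Sard theorem [1], for almost every initial point $DH$ has full rank at all zeros with $0<\mu\le1$.

On the component of $(w^{(0)},1)$, the second row of (2) gives $x\in(0,2)^n$ and $\lambda>0$. If $\mu<1$ and $x_k\le x^{(0)}_k$, then $\lambda_k^+$ is bounded and the first row gives $\lambda_k^-\le C/\mu$. Hence $x_k\ge c\mu^2$. Likewise $2-x_k\ge c\mu^2$. Each part $\{\mu\ge\mu_0>0\}$ of the component is therefore compact. The component has only one boundary point, so it is a half-open arc along which $\mu\to0$.

Take a sequence on it with $\mu\to0$ and $x\to\bar x$. If $\beta_i\to+\infty$ along a subsequence, then $\lambda_k^-\to\infty$ for every coordinate of player $i$. Thus $\bar x^i=0$, contrary to $h^i=\mu\beta_i>0$. Similarly, $\beta_i\to-\infty$ gives $\bar x^i=2\cdot\mathbf 1$, contrary to $h^i<0$.

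So $\beta$ is bounded, $h(\bar x)=0$, and $\lambda$ is bounded. A subsequence converges to a KKT point, which is an equilibrium by convexity. There $H_w$ is nonsingular, so the nearby zeros form a single curve and the path ends at this point. ∎

Call a square matrix $X$ *scalable* if there is a positive diagonal matrix $D$ with

$$\det(X+\sigma D)>0\quad\text{for all }\sigma\ge0.$$

The empty matrix is scalable. The first case of the next lemma follows the idea of [4].

**Lemma 2.3.** *Suppose that $\det X>0$ and that $X_S$ is scalable. Let $T$ be the complement of $S$. If $T=\{k\}$, or if $T=\{k,l\}$ and $\det X_{S\cup\{l\}}=0$, then $X$ is scalable.*

*Proof.* Let $D_S$ be a scaling for $X_S$, and put
$$G(\sigma)=X_T-X_{TS}(X_S+\sigma D_S)^{-1}X_{ST}.$$
This matrix is bounded on $[0,\infty)$, and $G=G(0)$ has positive determinant.

In the first case $G$ is scalable with $D_T=1$. In the second case $G_{ll}=0$. For $D_T=\operatorname{diag}(a,1)$ we then have
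$$\det(G+\sigma D_T)=a\sigma^2+G_{kk}\sigma+\det G,$$
which is positive for all $\sigma$ when $a$ is large.

Thus $D_T^{-1}G$ has no eigenvalue in $(-\infty,0]$. The same holds for $D_T^{-1}G(\sigma)$ on some interval $[0,\sigma_0]$ with $\sigma_0>0$. On this interval, $\det(G(\sigma)+\Lambda\sigma D_T)>0$ for every $\Lambda>0$. For large $\Lambda$ the inequality also holds on $[\sigma_0,\infty)$, because the diagonal term dominates. Hence $\operatorname{diag}(D_S,\Lambda D_T)$ is a scaling for $X$. ∎

Let $B$ be a set of indices of $X$. Call a nonzero vector $c$ *special* if it is supported in some $B'\subseteq B$ such that either $c$ spans $\ker X_{B'}$, or $X_{B'}$ is nonsingular and $X_{B'}c=\mathbf 1$. Up to scalar factors, there are finitely many special vectors.

**Lemma 2.4.** *Let $X$ be nonsingular, let $B\neq\emptyset$, and let $b$ be the indicator of $B$. Suppose that $X_B$ is symmetric positive semidefinite and that*

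(i) *either $X_B$ is nonsingular, or $b^Tc\ne0$ for some $c\in\ker X_B$;*

(ii) *$(Xc)_k\ne0$ for every special $c$ and every $k\notin B$.*

*Then $X+bq^T$ is scalable for some vector $q$ that vanishes on $B$.*

*Proof.* We use induction on the order of $X$. If $B$ contains all indices, then $X$ is positive definite and we take $q=0$.

Otherwise put $Y=X^{-1}$ and $y=Yb$. If $y$ were supported in $B$, we would have $X_By=\mathbf 1$. This contradicts (i) when $X_B$ is singular and (ii) when it is nonsingular. So we can fix $k\notin B$ with $y_k\ne0$.

We shall use the identities

$$\det(X+bq^T)=(1+q^Ty)\det X,\qquad (X+bq^T)^{-1}=Y-\frac{y\,q^TY}{1+q^Ty}. \tag{4}$$

We may replace $X$ by $X+bq^T$ for a small $q$ vanishing on $B$. This preserves the hypotheses, the direction of $y$, and every column of $Y$ that is supported in $B$. By (4), if column $j$ of $Y$ is not supported in $B$, such a replacement can make $Y_{kj}\ne0$.

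*Case 1: column $k$ of $Y$ is not supported in $B$.* We may assume $Y_{kk}\ne0$. Then $X_S$ is nonsingular, where $S$ is the complement of $\{k\}$, and it satisfies the hypotheses with the same $B$. By induction we choose the entries of $q$ in $S$ so that $(X+bq^T)_S$ is scalable. The entry $q_k$ does not affect this submatrix. Since $y_k\ne0$, it can be chosen to make $\det(X+bq^T)>0$. Lemma 2.3 applies.

*Case 2: $c=Ye_k$ is supported in $B$.* Then $Xc=e_k$, so $c\in K:=\ker X_B$. By semidefiniteness, $\ker X_{B'}$ consists of the vectors of $K$ supported in $B'$. We choose an index $l$ with $c_l\ne0$ as follows, and let $S$ be the complement of $\{k,l\}$.

Suppose that $\dim K=1$. Then $c$ is special, and (ii) shows that $k$ is the only index outside $B$. For any $l$ with $c_l\ne0$, the matrix $X_S=X_{B\setminus\{l\}}$ is positive definite or empty. Hence it is scalable.

Suppose that $\dim K\ge2$. The matrix $X$ maps $K$ injectively to vectors vanishing on $B$, so at least two indices lie outside $B$. By (ii), $c$ is not special. The vectors of $K$ supported in $\operatorname{supp}c$ therefore form a space of dimension at least two. Take a nonzero $c'$ in this space with $b^Tc'=0$, and choose $l$ with $c'_l\ne0$. Subtracting a multiple of $c'$ from the vector in (i) shows that (i) holds for $B\setminus\{l\}$. Condition (ii) is inherited.

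Column $l$ of $Y$ is not supported in $B$, since otherwise $e_l$ would lie in the range of $X_B$ and be orthogonal to $c$. So we may assume $Y_{kl}\ne0$. As $Y_{kk}=0$ and $Y_{lk}=c_l\ne0$, the matrix $Y_{\{k,l\}}$ is nonsingular. Hence so is $X_S$, and induction makes $(X+bq^T)_S$ scalable.

In both subcases, choose $q_k$ so that $\det(X+bq^T)>0$. Since $(X+bq^T)c=e_k$ and $c_k=0$, the principal submatrix on $S\cup\{l\}$ is singular. Lemma 2.3 completes the proof. ∎

Now fix a regular equilibrium $x^*$ with support $\Sigma$. Unless $x^*$ is pure, number the players so that player 1 has at least two coordinates in $\Sigma$. Choose a reference coordinate $r_i\in\Sigma$ for each player. Let $L=\Sigma\setminus\{r_1,\dots,r_N\}$, and let $L_i$ be the part of $L$ belonging to player $i$. With $J=DF(x^*)_\Sigma$, define

$$A(\theta)=J_L-\sum_{i=1}^N\theta_i\mathbf 1_iJ_{r_iL},\qquad\theta\in[0,1]^N. \tag{5}$$

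We call the payoffs *adapted* to $x^*$ if, for some choice of the $r_i$:

- **(A1)** $F_k(x^*)=0$ for $k\in\Sigma$, and $Jx^{*i}=0$ for every $i$;
- **(A2)** $\det A(\theta)>0$ whenever $\theta_1=1$;
- **(A3)** $A(0)$ is scalable.

**Lemma 2.5.** *If $x^*$ has index $+1$, then there are equivalent payoffs adapted to $x^*$. For a finite game they can be taken multilinear.*

*Proof.* In general put $v_i=u_i\circ\pi$, where $\pi(x)^j=x^j-h^j(x^j)x^{*j}$. For a finite game put instead
$$v_i(x)=u_i(x)-(\mathbf 1^Tx^i)\,u_i(x^{-i},x^{*i}).$$
In both cases $v$ is equivalent to $u$. The gradient $\nabla_{x^i}v_i$ is obtained by applying $I-\mathbf 1(x^{*i})^T$ to $\nabla_{x^i}u_i$, evaluated at $\pi(x)$ or at $x$ respectively. Hence, for these payoffs, $F(x^*)$ vanishes on $\Sigma$ and $(x^{*i})^TJ=0$.

Also $Jx^{*j}=0$. In the first case this holds because $v$ is constant in the direction $x^{*j}$. In the second it follows from multilinearity and the vanishing of $F(x^*)$ on $\Sigma$. So (A1) holds. If $L$ is empty, the proof is complete.

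The diagonal block of $J$ belonging to player 1 is symmetric positive semidefinite, and its kernel contains $x^{*1}$. If this kernel is one-dimensional, then $J_{L_1}$ is nonsingular for every choice of $r_1$. Otherwise it contains some $c\ne0$ with $\mathbf 1^Tc=0$, and we choose $r_1$ with $c_{r_1}\ne0$. The vector $c-(c_{r_1}/x^*_{r_1})x^{*1}$ then lies in $\ker J_{L_1}$ and has nonzero sum. Thus condition (i) of Lemma 2.4 holds for $B=L_1$. The other $r_i$ are arbitrary.

Write $A=J_L$. Taking $e_l-x^{*i}$, $l\in L_i$, as the columns of $P$ gives $P^TJP=A$. Hence $\det A>0$. Moreover $J_{r_iL}=-z_i^TA$, where $z_i$ has entries $x^*_k/x^*_{r_i}$ on $L_i$ and zeros elsewhere.

For vectors $q_i\in R^L$ vanishing on $L_i$, add to $v_i$ the function

$$(\mathbf 1^Tx^i)\sum_{j\ne i}\sum_{l\in L_j}q_{il}\Big(x_l-\frac{x^*_l}{x^*_{r_j}}x_{r_j}\Big)\prod_{j'\ne i,j}\mathbf 1^Tx^{j'}.$$

It is multilinear, and on $\{h=0\}$ it does not depend on $x^i$. The linear forms in the large parentheses vanish on every $x^{*j}$, so (A1) is preserved. For the new payoffs,

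$$A(\theta)=\Big(I+\sum_i\theta_i\mathbf 1_iz_i^T\Big)A+\sum_i(1-\theta_i)\mathbf 1_iq_i^T.$$

The first summand has determinant $\det A\prod_i(1+\theta_iz_i^T\mathbf 1_i)>0$. When $\theta_1=1$, the vector $q_1$ does not occur. Therefore (A2) holds for all sufficiently small $q_2,\dots,q_N$ and every $q_1$.

Put $X=A+\sum_{i\ge2}\mathbf 1_iq_i^T$. For small $q_i$ it is nonsingular, and $X_B=A_B$. If $c$ is special and $k\in L_i$ with $i\ge2$, then $(Xc)_k=(Ac)_k+q_i^Tc$. So condition (ii) holds once each $q_i$ avoids finitely many hyperplanes. Lemma 2.4 now gives $q_1$ for which $A(0)=X+\mathbf 1_1q_1^T$ is scalable. ∎

The next lemma concerns the linearization of (2) along a path that stays at $x^*$. The constants $c_k$ will be produced by the initial multipliers.

**Lemma 2.6.** *For adapted payoffs, there are $\kappa>0$ and $c_k>0$, $k\in\Sigma$, such that the system*

$$\nu\big(\kappa J\delta+\mu\,c\circ\delta+E\zeta\big)+\mu\delta=0,\qquad E^T\delta=\mu\zeta \tag{6}$$

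*has only the solution $(\delta,\zeta)=0$ in $R^\Sigma\times R^N$, for every $\mu\in[0,1]$.*

*Proof.* This is clear for $\mu=1$, and for $\mu=0$ it follows from regularity. Let $0<\mu<1$ and put $\Delta_k=\mu c_k+\mu/\nu$. Write $\delta=\xi+\sum_im_ix^{*i}$ with $\xi\in R^L$. By (A1), rows $k\in L_i$ and $r=r_i$ of (6) become

$$\kappa J_{kL}\xi+\Delta_k\xi_k+(\Delta_kx^*_k+\mu^{-1})m_i+\mu^{-1}\mathbf 1_i^T\xi=0,$$
$$\kappa J_{rL}\xi+(\Delta_rx^*_r+\mu^{-1})m_i+\mu^{-1}\mathbf 1_i^T\xi=0.$$

In particular, $\xi=0$ implies $m_i=0$ and then $\zeta=0$. Eliminating $m_i$ gives

$$(J_{kL}-t_kJ_{rL})\xi+\frac{\Delta_k}{\kappa}\xi_k+\frac{1-t_k}{\kappa\mu}\mathbf 1_i^T\xi=0,\qquad t_k=\frac{1+\mu\Delta_kx_k^*}{1+\mu\Delta_rx_r^*}. \tag{7}$$

Let $M(\mu)$ be the matrix of (7). We must make it nonsingular. Take a scaling $D$ for $A(0)$, and set
$$c_k=\kappa D_k\ \ (k\in L),\qquad c_{r_1}=\kappa^{5/4},\qquad c_{r_i}=\kappa^{7/4}\ \ (i\ge2).$$

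For large $\kappa$ we have $\Delta_k\le\Delta_r$, and so $0<t_k\le1+x_k^*/x_r^*$. For $\mu\ge1/2$, the matrix $M(\mu)$ is therefore a diagonal matrix with entries at least $D_k/2$, plus a matrix whose norm is bounded in terms of $J$ and $x^*$ alone. Every positive multiple of $D$ is also a scaling. We fix $D$ so large that $M(\mu)$ is nonsingular in this range for all large $\kappa$.

For $0<\mu\le1/2$ we have $\mu c_k\le\Delta_k\le\mu(c_k+2)$. Put $\theta_i=(1+\mu\Delta_{r_i}x^*_{r_i})^{-1}$. Uniformly in $\mu$,

$$t_k=\theta_i+O(\kappa^{-1/4}),\qquad \frac{\Delta_k}{\kappa}=\mu D_k+O(\kappa^{-1}),$$
$$\frac{|1-t_k|}{\kappa\mu}\le\frac{C\mu c_r}{\kappa(1+\mu^2c_r)}\le\frac{C\sqrt{c_r}}{\kappa}=O(\kappa^{-1/8}).$$

Hence $M(\mu)=A(\theta)+\mu D+o(1)$ as $\kappa\to\infty$. There are three ranges.

1. If $\mu\le\kappa^{-3/4}$, then $\theta_1\to1$ and $\mu D\to0$. So $M(\mu)$ approaches the family in (A2).
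2. If $\kappa^{-3/4}\le\mu\le\kappa^{-1/2}$, then $\theta_i\to0$ for $i\ge2$, and $\mu D\to0$. So $M(\mu)$ approaches the family $A(\theta_1,0,\dots,0)$. By (5) its determinant is affine in $\theta_1$. It is positive at both ends by (A2) and (A3).
3. If $\kappa^{-1/2}\le\mu\le1/2$, then $\theta\to0$. So $M(\mu)$ approaches the family $A(0)+\sigma D$, $0\le\sigma\le1/2$.

All limits are uniform, and the three families are compact sets of nonsingular matrices. Thus $M(\mu)$ is nonsingular for all $\mu$ when $\kappa$ is large. ∎

**Lemma 2.7.** *Multiply adapted payoffs by the number $\kappa$ of Lemma 2.6. Then (2) computes $x^*$ without turning points from some initial point with $h(x^{(0)})=0$.*

*Proof.* Let $F$ now refer to the multiplied payoffs. By (A1), the equality multipliers at $x^*$ vanish. Hence $\lambda^*_k:=F_k(x^*)>0$ for $k\notin\Sigma$.

For small $\varepsilon>0$, put $x^{(0)}_k=\varepsilon$ off $\Sigma$ and $x^{(0)}_k=x^*_k$ on $L$. Determine $x^{(0)}_{r_i}$ from $h(x^{(0)})=0$. Choose

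$$\lambda^{(0)-}_k=\lambda^{(0)+}_k=\tfrac12c_kx^*_k(2-x^*_k)\quad(k\in\Sigma),\qquad \lambda^{(0)-}_k=\lambda_k^*,\quad\lambda^{(0)+}_k=\varepsilon\quad(k\notin\Sigma).$$

Use the second row of (2) to eliminate all $\lambda_k^+$, the $\lambda_k^-$ with $k\in\Sigma$, and the variables $x_k=\varepsilon\mu\lambda_k^*/\lambda_k^-$ with $k\notin\Sigma$. The remaining unknowns are $x_\Sigma$, $\beta$ and $(\lambda^-_k)_{k\notin\Sigma}$. Near $(x^*_\Sigma,0,\lambda^*)$ these eliminations have nonzero pivots.

For a coordinate $k\notin\Sigma$ of player $i$, divide the first row of (2) by $\nu+\varepsilon$. With $\eta=\nu/(\nu+\varepsilon)$, it reads

$$\eta\Big(F_k+\beta_i+\lambda_k^+-\lambda_k^--\varepsilon\mu\frac{\lambda_k^*}{\lambda_k^-}\Big)+(1-\eta)\,\mu\Big(\frac{\lambda_k^*}{\lambda_k^-}-1\Big)=0. \tag{8}$$

Regard $(\mu,\eta)$ as independent parameters in the compact set
$$Q=\{(\mu,\eta)\in[0,1]^2:\mu+\eta\ge1/2\},$$
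which contains the actual values when $\varepsilon\le1/2$. The reduced system is then $C^2$, also at $\varepsilon=0$.

At $\varepsilon=0$ it has the solution $(x^*_\Sigma,0,\lambda^*)$ for every $(\mu,\eta)\in Q$. Indeed, for $k\in\Sigma$ the difference $\lambda_k^+-\lambda_k^-$ vanishes at $x_k^*$. Its derivative there is $\mu c_k$. The Jacobian is therefore block triangular. One block is the matrix of (6). The other comes from (8), and it is diagonal with entries
$$-\eta-(1-\eta)\mu/\lambda_k^*<0.$$

By the implicit function theorem and the compactness of $Q$, for small $\varepsilon$ there is a unique nearby solution. It depends continuously on $(\mu,\eta)$ and has nonsingular Jacobian. Substituting $\eta=\nu/(\nu+\varepsilon)$ gives a curve $w(\mu)$, $0\le\mu\le1$, of zeros of $H$ on which $H_w$ is nonsingular.

At $\mu=1$ the only zero is $w^{(0)}$. At $\mu=0$ the point $(x^*_\Sigma,0,\lambda^*)$ solves the reduced system for every $\varepsilon$. By uniqueness, the curve ends at $x^*$. ∎

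**Theorem 2.8.** *Suppose that Assumption 1 holds, and let $x^*$ be a regular equilibrium of (1). The following statements are equivalent.*

(a) *The index of $x^*$ is $+1$.*

(b) *The relaxed homotopy computes $x^*$ for some equivalent payoffs and some initial point.*

(c) *For some equivalent payoffs, the relaxed homotopy computes $x^*$ without turning points from a nonempty open set of pairs $(x^{(0)},\lambda^{(0)})$. This set contains pairs with $h(x^{(0)})=0$.*

*For a finite game, the payoffs in* (c) *can be obtained by multiplying the payoff tables by a positive constant and adding, for each player, a table that depends only on the rivals' strategies.*

*Proof.* Clearly (c) implies (b). Equivalence preserves the index, so (b) implies (a) by Lemma 2.1.

Assume (a). Lemmas 2.5–2.7 give equivalent payoffs, of the stated form for a finite game, and one initial point with $h(x^{(0)})=0$. The resulting path is compact and $H_w$ is nonsingular on it. It therefore persists under small changes of $(x^{(0)},\lambda^{(0)})$. Its endpoint does not move, because it is an isolated solution of the KKT equations, which do not involve the initial point. ∎

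The equilibrium need not be known in advance if the choice is made at random.

**Theorem 2.9.** *Consider a finite game with payoff tables $a_i(s)$, all of whose equilibria are regular. Draw constants $\kappa_i>0$, tables $\varphi_i(s^{-i})$, $x^{(0)}\in(0,2)^n$ and $\lambda^{(0)}>0$ from a joint distribution with an everywhere positive density. Apply (2) to the tables $\kappa_ia_i+\varphi_i$. Then an equilibrium of the original game is computed with probability one. The equilibria computed with positive probability are exactly those of index $+1$.*

*Proof.* The first assertion follows from Lemma 2.2 and Fubini's theorem. Lemma 2.1 excludes index $-1$.

If $x^*$ has index $+1$, the path of Theorem 2.8(c) persists under small changes of all the parameters. Its endpoint is the unique KKT point near the original one. Since $x^*$ remains an equilibrium and its multipliers vary continuously, this endpoint still has $x$-component $x^*$. A nonempty open set of parameters has positive probability. ∎

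## 3. Examples

Both examples are exact. Following [3], A1 denotes the relaxed method and A2 the unrelaxed method.

**Example 3.1.** Take $2p$ players arranged in $p$ pairs. Each player has two strategies. A player's cost is $-1$ when the partner chooses the same strategy, and $0$ otherwise.

A single pair has two pure equilibria of index $+1$ and one mixed equilibrium. At the mixed equilibrium, $P^TDFP=\begin{pmatrix}0&-2\\-2&0\end{pmatrix}$, so its index is $-1$. The whole game has $3^p$ equilibria, all regular, and their indices are the products of the indices in the pairs. These indices sum to $(2-1)^p=1$. Hence $(3^p+1)/2$ equilibria have index $+1$.

For any equivalent payoffs, the equations of A2 split into $p$ subsystems that share only $\mu$. Indeed, the terms $\varphi_i$ in (3) and the values off $\{h=0\}$ do not enter them. If the whole Jacobian has full row rank, so does that of each subsystem. Lemma 2.1 then forces a pure equilibrium in every pair.

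Thus, over all equivalent payoffs and all initial points, the numbers of equilibria that can be computed are as follows.

| Method | Equilibria that can be computed |
|---|---|
| A1 | exactly $(3^p+1)/2$ |
| A2 | at most $2^p$ |

The count for A1 is already attained with initial points satisfying $h(x^{(0)})=0$. The gain therefore comes from the relaxation along the path.

**Example 3.2.** Consider the $3\times3$ coordination game in which both cost matrices are $-I$. Let $x^*$ be the uniform equilibrium. Add the terms $(3,-3,1)$ and $(0,0,1)$, indexed by the rival's strategy, to the costs of players 1 and 2 respectively. With rows indexed by each player's own strategy, the new tables are

$$\begin{pmatrix}2&-3&1\\3&-4&1\\3&-3&0\end{pmatrix},\qquad\begin{pmatrix}-1&0&1\\0&-1&1\\0&0&0\end{pmatrix}.$$

All row sums vanish, which gives condition (A1). Taking the third strategies as references, we obtain

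$$A(\theta)=\begin{pmatrix}0&-I+(1-\theta_1)\mathbf 1\,(3,-3)\\-I&0\end{pmatrix},\qquad\det A(\theta)=1.$$

For $D=\operatorname{diag}(1,2,1,1)$,
$$\det(A(0)+\sigma D)=(\sigma^2+2)(2\sigma^2-4)+9=2\sigma^4+1>0.$$
The tables are therefore adapted to $x^*$. After they are multiplied by a large constant, method A1 computes $x^*$ without turning points from the initial point of Lemma 2.7.

Method A2 cannot compute $x^*$ without turning points for any equivalent payoffs. To see this, eliminate $\lambda$ and divide the rows of player $i$ by $\kappa_i$. The Jacobian is then symmetric, and it is positive definite at $\mu=1$. On a path without turning points it would remain positive definite at $\mu=0$. But there its diagonal blocks vanish.

## 4. Conclusion

For games of the form (1), the regular equilibria that the relaxed homotopy can compute, over all equivalent payoffs and initial points, are exactly those of index $+1$. The unrelaxed homotopy can miss all but an exponentially small fraction of them. For finite games with regular equilibria, random rescaling and random terms with no strategic effect, together with a random initial point, give each such equilibrium a positive probability of being found. We have not estimated these probabilities, and we have not treated coupled inequality constraints.
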